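# Sparse contractions of the Gaussian Orthogonal Tensor Ensemble: an entropy threshold, and free and classical stable limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a symmetric random tensor of order $r$ and dimension $n$ whose entries are independent, centred and have the variances of the Gaussian Orthogonal Tensor Ensemble (GOTE). Keep each entry with probability $p$, and contract the result to a matrix along a unit vector $\mathbf w$. Mukherjee and Talukdar gave sufficient conditions for this matrix to have the bulk and edge limits of a GOTE contraction when $r$ grows. We show how far these conditions can be weakened.

For all $r\ge3$ and all $\mathbf w$, under a polynomial bound on third moments, universality breaks down at $\log(1/p)=H+O((\sqrt H+\log n)\log n)$, where $H$ is an explicit entropy. This is a sharp threshold when $H\gg\log^2n$.

We then describe the spectrum beyond the threshold, for $\mathbf w=\mathbf 1/\sqrt n$, $r\gg n^{2/3}$ and standardised entries with a fixed symmetric law, such as the Gaussian. The sparsity selects an index $\alpha\in(0,2)$. After rescaling, the expected spectral distribution converges to the *free* $\alpha$-stable law if $\alpha>1$, to the Cauchy law if $\alpha=1$, and to the *classical* $\alpha$-stable law if $\alpha<1$. If $\alpha<1$ and $r/n\to c\in(0,\infty]$, the empirical spectral distribution has a random limit.

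## 1. Introduction

An entry of a symmetric tensor of order $r$ and dimension $n$ depends only on how often each index occurs. We therefore label the entries by
$$\mathcal K:=\{k\in\mathbb Z_{\ge0}^n:k_1+\dots+k_n=r\},\qquad\text{and write}\quad\binom rk:=\frac{r!}{k_1!\cdots k_n!}.$$
Let $(\xi_k,B_k)_{k\in\mathcal K}$ be mutually independent, with $\mathbb E\xi_k=0$, $\mathbb E\xi_k^2=1$ and $B_k\sim\mathsf{Ber}(p)$. For $\mathbf w\in\mathbb S^{n-1}$, we consider the sparse tensor and its contraction
$$\overline{\mathcal T}_k:=\Big(r\Big/\binom rk\Big)^{1/2}B_k\xi_k,\qquad(\overline M_n)_{ij}:=\sum_{i_3,\dots,i_r}\overline{\mathcal T}_{iji_3\cdots i_r}w_{i_3}\cdots w_{i_r}.$$
When $p=1$ and the $\xi_k$ are Gaussian, the tensor is the GOTE, and we write $M_n$ for its contraction.

Mukherjee and Talukdar [16] showed that $M_n$ has the law of a rank-two perturbation of a scaled GOE matrix, and deduced its bulk and edge limits for every growth rate of $r$. Their Corollaries 2.1 and 2.2 transfer these limits to $p^{-1/2}\overline M_n$ under conditions involving $\|\mathbf w\|_\infty$, $r$ and $p$. We ask where this transfer really fails, and what the spectrum looks like once it has failed.

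### 1.1. Preliminaries on spectral and stable laws

For a symmetric $n\times n$ matrix $X$, let $\mu_X$ be its empirical spectral distribution (ESD), and let $\bar\mu_X=\mathbb E\mu_X$ (the EESD). The Lévy distance satisfies the standard bounds
$$d_L(\mu_X,\mu_{X'})\le n^{-1}\operatorname{rank}(X-X'),\qquad d_L(\mu_X,\mu_{X'})^3\le n^{-1}\|X-X'\|_{\mathrm F}^2.\tag{1.1}$$

For $\alpha\in(0,2)$, let $\nu_\alpha^*$ be the classical stable law with characteristic function $e^{-|\theta|^\alpha}$. The free stable law $\nu_\alpha^\boxplus$ is its image under the Bercovici–Pata bijection. We use the following facts from [4, 7, 8].

- The bijection is weakly continuous and commutes with dilations. It maps each compound Poisson law to the free compound Poisson law with the same Lévy measure.
- Free convolution $\boxplus$ is jointly weakly continuous.
- Both $\nu_1^*$ and $\nu_1^\boxplus$ are the standard Cauchy law. Free and classical convolution with a Cauchy law coincide.

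### 1.2. Related works

For fixed $r$, the semicircle law for contractions is due to Goulart, Couillet and Comon [13] and to Au and Garza-Vargas [2]. Bonnin and Imbert [9] treat sparse and heavy-tailed tensors of fixed order. For growing $r$, besides [16], sufficient conditions for the semicircle law are known for Erdős–Rényi hypergraphs [15, 3]. A hypergraph has no repeated indices, whereas repeated indices are the source of the stable laws below.

Two earlier ideas underlie our analysis of the sparse regime. First, stable laws arise from sums of random exponentials, as in the random energy model; see Bovier, Kurkova and Löwe [10] and Ben Arous, Bogachev and Molchanov [5]. Second, free infinitely divisible laws are limiting spectra of weighted sums of rank-one projections; see Benaych-Georges [6] and Cabanal-Duvillard [12].

### 1.3. Our contributions

- **The threshold for universality.** Theorem 2.1 applies to all $r\ge3$ and all $\mathbf w$, assuming polynomially bounded third moments. It shows that the relevant measure of delocalisation is an entropy $H$. When $H\gg\log^2n$, bulk and edge universality both break down at $\log(1/p)=(1+o(1))H$.

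- **A transition from free to classical stable laws.** Theorem 2.2 treats $\mathbf w=\mathbf 1/\sqrt n$, $r\gg n^{2/3}$ and i.i.d. symmetric $\xi_k$. Beyond the threshold the limiting EESD has heavy tails, even if the $\xi_k$ are Gaussian or bounded. As $p$ decreases, it runs through the free stable laws of index above one, the Cauchy law, and the classical stable laws of index below one.

- **Loss of self-averaging.** In the same setting, Theorem 2.3 shows that the limiting ESD in the classical phase is deterministic if $r/n\to0$ and random if $r/n\to c\in(0,\infty]$.

The reason for the transition at $\alpha=1$ is easiest to see when $r\asymp n$. Each surviving entry then contributes a weight times the difference of two matrices: one has rank one and norm of order $n$, and the other is diagonal with typical entries of order one. Relative to the largest weight, the $j$-th largest is about $j^{-1/\alpha}$. The rank-one parts affect the bulk only through $j\asymp n$, hence at scale $n^{1-1/\alpha}$. The diagonal parts act already at $j=1$, at scale one.

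### 1.4. Notational conventions

The quantities $r$, $p$ and $\mathbf w$ may depend on $n$. We write $\Pi=I-\mathbf w\mathbf w^\top$, and $\mu^{(\vartheta)}$ for the image of a measure $\mu$ under $x\mapsto\vartheta x$. The Poisson law of mean $\lambda$ has mass function $P_\lambda$ and Shannon entropy $\mathsf h(\lambda)$. Positive constants $C$ and $c_0$ may change from line to line.

### 1.5. Organisation

Section 2 states the results and Section 3 proves them. Three supporting lemmas are proved in Appendix A.

## 2. Main results

### 2.1. The threshold for universality

Relabel the coordinates so that $|w_1|=\|\mathbf w\|_\infty$, and set
$$H:=\sum_{i=2}^n\mathsf h(rw_i^2),\qquad\Delta:=(\sqrt H+\log n)\log n.$$

**Theorem 2.1 (Entropy threshold).** *For each $A\ge1$ there is $C_A$ such that the following holds for all $n\ge C_A$, $r\ge3$ and $\mathbf w\in\mathbb S^{n-1}$. Consider the bounds*
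$$\|E\|_{\mathrm F}\le n^{-A}r^{1/2},\qquad\|\Pi E\Pi\|_{\mathrm F}\le n^{-A}r^{-1/2}.\tag{2.1}$$

*(i) Suppose $\log(1/p)\le H-C_A\Delta$ and $\max_k\mathbb E|\xi_k|^3\le n^A$. Then there is a coupling under which $E=p^{-1/2}\overline M_n-M_n$ satisfies (2.1) with probability at least $1-n^{-A}$.*

*(ii) Suppose $\log(1/p)\ge H+C_A\Delta$. Then $E=p^{-1/2}\overline M_n$ satisfies (2.1) with probability at least $1-n^{-A}$.*

**Corollary 2.1.** *In case (i), the ESD of $\sqrt{(r-1)/(np)}\,\overline M_n$ converges in probability to the standard semicircle law. The extreme eigenvalues of $p^{-1/2}\overline M_n$ are within $o_{\mathbb P}(\sqrt r)$ of those of $M_n$, so the edge limits of [16, Theorem 2.3] hold in distribution. In case (ii), the same ESD converges to $\delta_0$, and $\|p^{-1/2}\overline M_n\|_{\mathrm{op}}=o_{\mathbb P}(\sqrt r)$.*

*Remark 2.1.* Take $\mathbf w=\mathbf 1/\sqrt n$. Then $H=(n-1)\mathsf h(r/n)$, and $\Delta=o(H)$ as soon as $r\gg\log n$. For $r=n$, neither the bulk condition nor the edge condition of [16] holds, even with $p=1$. Theorem 2.1 gives universality down to $p=e^{-(\mathsf h(1)+o(1))n}$, and no further.

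### 2.2. Stable limits beyond the threshold

For $\lambda,\beta>0$, let $\mathsf{CMP}(\lambda,\beta)$ be the Conway–Maxwell–Poisson law on $\mathbb Z_{\ge0}$. Its masses are proportional to $z^j/(j!)^\beta$, where $z$ is chosen to make the mean equal to $\lambda$. Let $h_\lambda(\beta)$ be its entropy. Then $h_\lambda(1)=\mathsf h(\lambda)$, and $h_\lambda$ is strictly decreasing by (3.4) below.

**Assumption 2.1.** We have $\mathbf w=\mathbf 1/\sqrt n$, $r\gg n^{2/3}$ and $\lambda:=r/n\to c\in[0,\infty]$. The $\xi_k$ are copies of a fixed symmetric variable $\xi$ of unit variance. For some $\alpha\in(0,2)$,
$$\log(1/p)=(n-1)\,h_\lambda(\alpha/2)+o(nv),\qquad v:=\min\{1,\lambda^2\}.\tag{2.2}$$

**Theorem 2.2 (Free and classical stable limits).** *Under Assumption 2.1, with the deterministic constants $b_n$ given in (3.7),*
$$\bar\mu_{\overline M_n/b_n}\xrightarrow{d}\begin{cases}\nu_\alpha^\boxplus&\text{if }1<\alpha<2,\\ \text{the standard Cauchy law}&\text{if }\alpha=1,\\ \nu_\alpha^*&\text{if }0<\alpha<1.\end{cases}$$

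For $c=\infty$, condition (2.2) reads $\log(1/p)=\frac{n-1}2\log\frac{4\pi er}{\alpha n}+o(n)$; see (A.5).

For $0<c<\infty$, the law $\mathsf{CMP}(c,\beta)$ tends to a geometric law as $\beta\downarrow0$. Its entropy tends to $h_c(0):=(1+c)\log(1+c)-c\log c$, which is also the limit of $n^{-1}\log|\mathcal K|$. Theorems 2.1 and 2.2 therefore cover every exponential rate of sparsity except two boundary values.

**Corollary 2.2 (Phase diagram of the sparsified GOTE).** *Let $\xi$ be Gaussian, $\mathbf w=\mathbf 1/\sqrt n$, $r/n\to c\in(0,\infty)$ and $n^{-1}\log(1/p)\to\gamma$. When $h_c(1)<\gamma<h_c(0)$, define $\alpha$ by $h_c(\alpha/2)=\gamma$. The suitably rescaled EESD behaves as follows.*

| Sparsity | Limit |
|---|---|
| $\gamma<h_c(1)$ | semicircle law |
| $h_c(1)<\gamma<h_c(1/2)$ | free $\alpha$-stable law, $1<\alpha<2$ |
| $\gamma=h_c(1/2)$ | Cauchy law |
| $h_c(1/2)<\gamma<h_c(0)$ | classical $\alpha$-stable law, $0<\alpha<1$ |
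| $\gamma>h_c(0)$ | $\overline M_n=0$ with probability tending to one |

### 2.3. Self-averaging

Put $\Lambda(dx):=\alpha x^{-\alpha-1}dx$ on $(0,\infty)$, $\chi(x):=1-\mathbb E\cos(x\xi)$, and $\kappa:=(\int\chi\,d\Lambda)^{1/\alpha}$. Define a variable $Y$ by $cY\sim\mathsf{CMP}(c,\alpha/2)$ if $0<c<\infty$, and by $Y=1$ if $c\in\{0,\infty\}$.

Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process. Let $\xi_j$ and $Y_j$ be copies of $\xi$ and $Y$, with everything independent. For $c>0$, let $\mathfrak m$ be the conditional law of
$$\frac1{\kappa(\mathbb EY^\alpha)^{1/\alpha}}\sum_{j\ge1}\Gamma_j^{-1/\alpha}\xi_jY_j\qquad\text{given }(\Gamma_j,\xi_j)_{j\ge1}.\tag{2.3}$$
For $c=0$, let $\mathfrak m:=\nu_\alpha^*$.

**Theorem 2.3 (Limits of the ESD).** *Suppose Assumption 2.1 holds.*

*(i) If $\alpha>1$ or $c=0$, then $\mu_{\overline M_n/b_n}$ converges in probability to the limit in Theorem 2.2.*

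*(ii) If $\alpha<1$ and $c>0$, then $\mu_{\overline M_n/b_n}$ converges in distribution to $\mathfrak m$, which is not deterministic.*

In particular, for $\alpha<1$ and $r\gg n$, all but $o(n)$ of the rescaled eigenvalues gather at a single random point of law $\nu_\alpha^*$.

## 3. Proofs of the main results

The matrix $r(r-1)\overline M_n$ is the Hessian at $\mathbf w$ of the polynomial $\mathbf x\mapsto\sum_k\binom rk\overline{\mathcal T}_k\mathbf x^k$. Hence $\overline M_n=\sum_kB_k\xi_kQ_k$ for deterministic matrices $Q_k$ that depend continuously on $\mathbf w$. If all $w_i>0$, then
$$Q_k=\frac{a_k}{\sqrt r\,(r-1)}\left(\frac{k_ik_j-\delta_{ij}k_i}{w_iw_j}\right)_{i,j},\qquad a_k:=\binom rk^{1/2}\prod_iw_i^{k_i}.\tag{3.1}$$
Note that $a_k^2$ is a multinomial probability.

### 3.1. Proofs of Theorem 2.1 and Corollary 2.1

Let $N=n(n+1)/2$. For a symmetric matrix $X$, define
$$J(X):=\Big(r^{-1/2}\,\mathbf w^\top X\mathbf w,\ \ \Pi X\mathbf w,\ \ \sqrt{\tfrac{r-1}2}\;\Pi X\Pi\Big)\in\mathbb R\oplus\mathbf w^\perp\oplus\mathrm{Sym}(\mathbf w^\perp)\cong\mathbb R^N.$$
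Then $\|X\|_{\mathrm F}\le\sqrt r\,\|J(X)\|$ and $\|\Pi X\Pi\|_{\mathrm F}\le\sqrt{3/r}\,\|J(X)\|$. So (2.1) follows from $\|J(E)\|\le n^{-A}/2$.

By [16, Lemma 3.2],
$$\sqrt{r-1}\,M_n\overset d=\sqrt{(r-2)(r-3)}\,U\mathbf w\mathbf w^\top+\sqrt{r-2}\,(\mathbf V\mathbf w^\top+\mathbf w\mathbf V^\top)+Z,$$
where $U$ and $\mathbf V$ are standard Gaussian, $Z$ is a GOE matrix, and the three are independent. Consequently $J(M_n)$ is a standard Gaussian vector. Equivalently, $\sum_kJ(Q_k)J(Q_k)^\top=I_N$. Therefore
$$\omega(k):=\|J(Q_k)\|^2/N$$
defines a probability measure on $\mathcal K$. The next lemma shows that it is spread over about $e^H$ entries.

**Lemma 3.1.** *There is an absolute constant $C_0$ such that, for $n\ge e^4$ and $|\varepsilon|\le1/\log n$,*
$$\log\sum_k\omega(k)^{1-\varepsilon}\le\varepsilon H+C_0(1+\varepsilon^2H)\log n.$$

*Proof of Theorem 2.1.* Apply Markov's inequality and Lemma 3.1 with $\varepsilon=\pm(\sqrt H+\log n)^{-1}$. For $x>0$, this gives
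$$\omega\{k:|\log(1/\omega(k))-H|\ge x\Delta\}\le2n^{2C_0-x}.\tag{3.2}$$
We choose $L$ large in terms of $A$, and then $C_A$ large in terms of $L$. Put $\zeta_k:=p^{-1/2}B_k\xi_kJ(Q_k)$.

(i) Let $\mathcal K_0=\{k:\omega(k)>pn^{-L}\}$. Since $\Delta\ge\log n$, (3.2) gives $\omega(\mathcal K_0)\le n^{-L}$. For $k\in\mathcal K_0$, replace $\zeta_k$ by $J(Q_k)$ times an independent standard Gaussian. This changes $\sum_k\zeta_k$ by a vector of second moment at most $2Nn^{-L}$. The new summands $\zeta_k'$ have total covariance $I_N$. Treating $\mathcal K_0$ and its complement separately, we find
$$\gamma_3:=\sum_k\mathbb E\|\zeta_k'\|^3\le2n^AN^{3/2}n^{-L/2}.$$

We now use Yurinskii's coupling [18, Chapter 10, Theorem 10], which applies to any finite sum of independent centred vectors in $\mathbb R^N$. For each $\delta>0$, it provides a centred Gaussian vector $\mathbf g$ with the same covariance such that
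$$\mathbb P\Big(\Big\|\sum_k\zeta_k'-\mathbf g\Big\|>3\delta\Big)\le C\varrho\Big(1+\frac{|\log\varrho|}N\Big),\qquad\varrho:=\gamma_3N\delta^{-3}.$$
Take $\delta=n^{-A}/12$ and $M_n=J^{-1}(\mathbf g)$. Chebyshev's inequality controls the replacement error, and (i) follows for $L$ large.

(ii) The set $\mathcal K_1=\{k:\omega(k)>pn^L\}$ has at most $n^{-L}/p$ elements. With probability at least $1-n^{-L}$, none of them is retained. By (3.2), $\omega(\mathcal K\setminus\mathcal K_1)\le n^{-L}$. The remaining sum thus has second moment at most $Nn^{-L}$, and Chebyshev's inequality finishes the proof. ∎

*Proof of Corollary 2.1.* The matrix $X-\Pi X\Pi$ has rank at most two, and $\sqrt{r-1}\,\Pi M_n\Pi$ is a GOE matrix on $\mathbf w^\perp$. The claims follow from (2.1), (1.1), Wigner's theorem and Weyl's inequality. ∎

### 3.2. The weights of the surviving entries

From now on Assumption 2.1 is in force. Put $\bar k:=k-\lambda\mathbf 1$ and
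$$F:=\sum_kB_k\xi_ka_k\,\bar k\bar k^\top,\qquad D:=\sum_kB_k\xi_ka_k\operatorname{diag}(k).$$
By (3.1), there is a vector $\mathbf y$ such that
$$\frac{\sqrt r\,(r-1)}n\,\overline M_n=F-D+\mathbf y\mathbf 1^\top+\mathbf 1\mathbf y^\top.\tag{3.3}$$
We count the weights $a_k$ by exponential tilting and a local limit theorem.

**Lemma 3.2.** *Let $\beta_n\to\beta\in(0,\infty)$, and let $K,K_1,K_2,\dots$ be i.i.d. with law $\mathsf{CMP}(\lambda,\beta_n)$.*

*(i) The ratios $\operatorname{Var}(K)/\lambda$ and $\min_a\operatorname{Var}(\log K!-aK)/v$ have positive finite limits $\sigma_1^2$ and $\sigma_2^2$, depending only on $(c,\beta)$. Also*
$$\mathbb E(K-\lambda)^4=O(\lambda+\lambda^2),\qquad h_\lambda(\beta_n)=\tfrac12\log(1+\lambda)+O(1).$$
*If $c=0$, then $\mathbb EK(K-1)=O(\lambda^2)$. If $c>0$ and $\beta=\alpha/2$, then $K/\lambda\xrightarrow dY$.*

*(ii) Put $T_l=\sum_{i\le l}K_i$, $S_l=\sum_{i\le l}(\log K_i!-\mathbb E\log K!)$ and $\rho_n=(2\pi n\sigma_1\sigma_2\sqrt{\lambda v})^{-1}$. For every bounded interval $I$,*
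$$\rho_n^{-1}\,\mathbb P(T_n=r,\ S_n\in I)\to|I|.$$

*(iii) Uniformly in $n/3\le l\le n$, $j\in\mathbb Z$ and $y\in\mathbb R$, we have $\mathbb P(T_l=j,\ S_l\in[y,y+1])\le C\rho_n$.*

Differentiating the exponential family at fixed mean gives, for $K\sim\mathsf{CMP}(\lambda,\beta)$,
$$h_\lambda'(\beta)=\beta\,\frac{d}{d\beta}\mathbb E\log K!=-\beta\min_a\operatorname{Var}(\log K!-aK).\tag{3.4}$$
By Lemma 3.2(i), $-h_\lambda'\asymp v$ uniformly on compact subsets of $(0,\infty)$.

Now fix $\beta=\alpha/2$ and the corresponding $\rho_n$. For $m\in[1,n]$, define $\beta_n=\beta_n(m)$ by
$$p\,\rho_n\,e^{nh_\lambda(\beta_n)}=\beta m.\tag{3.5}$$
By (2.2), Lemma 3.2(i) and $nv\gg\log n$, this equation prescribes a value $h_\lambda(\beta_n)=h_\lambda(\beta)+o(v)$. It therefore has a unique solution for large $n$, and $\beta_n\to\beta$ uniformly in $m$. Since $h_\lambda(\beta)\ge\mathsf h(\lambda)\ge c_0v$, condition (2.2) also gives $np\to0$.

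With $K\sim\mathsf{CMP}(\lambda,\beta_n)$, set
$$t(m):=\big(r!\,n^{-r}e^{-n\mathbb E\log K!}\big)^{1/2},\qquad x_k:=\frac{a_k}{t(m)},\qquad\mathsf P_m(k):=\frac pm\min\{1,x_k^2\},\qquad R_k:=\frac{\|\bar k\|^2}{\sigma_1^2r}.$$
The next lemma shows in particular that, on average, about $m$ retained weights exceed $t(m)$.

**Lemma 3.3.** *For every sequence $m\in[1,n]$, the following hold.*

*(i) If $f$ is continuous almost everywhere and $|f(x)|\le C\min\{1,x^2\}$, then $\frac pm\sum_kf(x_k)\to\int f\,d\Lambda$.*

*(ii) If $\Phi\ge0$ depends on at most $2n/3$ coordinates, then $\sum_k\mathsf P_m(k)\Phi(k)\le C\,\mathbb E\Phi(K_1,\dots,K_n)$.*

*(iii) $\sum_k\mathsf P_m(k)\big[(R_k-1)^2+r^{-2}\|\bar k\|_4^4\big]\to0$.*

*(iv) If $m'\le n$ and $m'/m\to\infty$, then $t(m')/t(m)=(m'/m)^{-1/\alpha+o(1)}$.*

*Proof.* Write $\mathbf K=(K_1,\dots,K_n)$. For $k\in\mathcal K$, let $S$ be the value of $S_n$ on the event $\mathbf K=k$. Then $x_k=e^{-S/2}$ and $\mathbb P(\mathbf K=k)=e^{-nh_\lambda(\beta_n)-\beta_nS}$. By (3.5),
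$$\frac pm\sum_kf(x_k)\Phi(k)=\frac\beta{\rho_n}\,\mathbb E\big[e^{\beta_nS_n}f(e^{-S_n/2})\,\Phi(\mathbf K);\ T_n=r\big].\tag{3.6}$$
As $0<\beta<1$, we have $e^{\beta_ny}\min\{1,e^{-y}\}\le e^{-c_0|y|}$.

For (i), take $\Phi=1$. Use Lemma 3.2(ii) on compact sets and Lemma 3.2(iii) for the tails. The limit is $\beta\int e^{\beta y}f(e^{-y/2})\,dy=\int f\,d\Lambda$.

For (ii), condition in (3.6) on the coordinates that $\Phi$ depends on, and apply Lemma 3.2(iii) to the others.

For (iii), write $R_k-1=n^{-1}\sum_i(\bar k_i^2/(\sigma_1^2\lambda)-1)$ and split the sum into two halves. Apply (ii) to the square of each half and to each $\bar k_i^4$. By Lemma 3.2(i), the total is $O(1/r+1/n)+o(1)$.

For (iv), suppose first that $m'/m\to q\in[1,2]$. Applying (i) to indicators of half-lines, for both $m$ and $m'$, shows that $t(m')/t(m)\to q^{-1/\alpha}$. This holds along every such sequence, so $t(m')/t(m)=(1+o(1))(m'/m)^{-1/\alpha}$ uniformly over $m\le m'\le2m$. Multiplying over dyadic steps gives (iv). ∎

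We can now specify the normalisation. Let $m_0=1/\lambda$ if $c=0$ and $m_0=1$ if $c>0$. Put $\ell=m_0\lambda$ and
$$f_n:=\kappa\sigma_1^2r\,t(n),\qquad d_n:=\kappa(\mathbb EY^\alpha)^{1/\alpha}\ell\,t(m_0),\qquad b_n:=\frac{n\,(f_n+d_n)}{\sqrt r\,(r-1)}.\tag{3.7}$$
Since $n/m_0\to\infty$, Lemma 3.3(iv) gives
$$f_n/d_n=(n/m_0)^{1-1/\alpha+o(1)}.\tag{3.8}$$

### 3.3. The rank-one part

**Lemma 3.4.** *Let $\mathbf u$ be a uniformly random rearrangement of a unit vector $\mathbf x\perp\mathbf 1$, and let $X$ be a deterministic real or complex symmetric matrix. Then*
$$\mathbb E|\mathbf u^\top X\mathbf u-n^{-1}\operatorname{Tr}X|^2\le C\|\mathbf x\|_4^4\,\|X\|_{\mathrm{op}}^2.$$

We also use the Marchenko–Pastur theorem in the following form [14, 17]. Let $A_n$ be deterministic symmetric matrices with $\mu_{A_n}\to\mu$ weakly. Suppose that $q_n/n\to q\in(0,\infty)$ and that the empirical law of the real numbers $\tau_1,\dots,\tau_{q_n}$ converges weakly to $\sigma$. Let the $\mathbf u_j'$ be i.i.d. uniform on $\mathbb S^{n-1}$. Then the ESD of $A_n+\sum_j\tau_j\mathbf u_j'\mathbf u_j'^\top$ converges in probability to the free convolution of $\mu$ with the free compound Poisson law of Lévy measure $q\sigma$.

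**Proposition 3.1.** *Let $A_n$ be as above and let $\vartheta_n\to\vartheta\in[0,1]$. Then the ESD of $A_n+\vartheta_nF/f_n$ converges in probability to $\mu\boxplus(\nu_\alpha^\boxplus)^{(\vartheta)}$.*

*Proof.* Take $m=n$. Discarding the index with $\bar k=0$, if there is one, we have
$$F/f_n=\kappa^{-1}\sum_kB_k\xi_kx_kR_k\,\mathbf u_k\mathbf u_k^\top,\qquad\mathbf u_k:=\bar k/\|\bar k\|.$$

**Step 1: small weights.** Fix $\varepsilon\in(0,1)$, and let $F_\varepsilon$ be the part of this sum with $x_k\le\varepsilon$. By Lemma 3.3(i) and (iii),
$$\frac1n\mathbb E\|F_\varepsilon\|_{\mathrm F}^2=\frac p{\kappa^2n}\sum_{x_k\le\varepsilon}x_k^2R_k^2\to\frac{\alpha\,\varepsilon^{2-\alpha}}{\kappa^2(2-\alpha)}.\tag{3.9}$$

**Step 2: large weights.** The set $\mathcal K_\varepsilon=\{k:x_k>\varepsilon\}$ satisfies $p|\mathcal K_\varepsilon|\sim n\varepsilon^{-\alpha}$. Given their number, its retained elements form a uniform sample without replacement. This sample can be coupled with an i.i.d. one, with failure probability $O(n^2/|\mathcal K_\varepsilon|)=O(np)\to0$. By the rank bound in (1.1), we may fix the sample size at $q_n=\lfloor n\varepsilon^{-\alpha}\rfloor$.

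We are left with $A_n+\sum_{j\le q_n}\tau_j\mathbf u_j\mathbf u_j^\top$. Here the $(\tau_j,\mathbf u_j)$ are i.i.d. copies of $(\vartheta_n\kappa^{-1}\xi x_kR_k,\mathbf u_k)$, with $k$ uniform on $\mathcal K_\varepsilon$.

The uniform law on $\mathcal K_\varepsilon$ is at most a constant, depending on $\varepsilon$, times $\mathsf P_n$. So Lemma 3.3 shows that $\|\mathbf u_j\|_4\to0$ in probability. It also shows that $\tau_j\xrightarrow d\vartheta\kappa^{-1}\xi X$, where $X$ is independent of $\xi$ and has law $\varepsilon^\alpha\Lambda|_{(\varepsilon,\infty)}$.

Both $x_k$ and $R_k$ are symmetric functions of $k$. Hence, given $\xi$ and the orbit of $k$ under permutations, $\tau_j$ is fixed and Lemma 3.4 applies to $\mathbf u_j$.

**Step 3: replacing the vectors.** Replace the $\mathbf u_j$, one at a time, by independent uniform unit vectors $\mathbf u_j'$. Fix $z$ with $\eta=\Im z>0$. Let $G$ be the resolvent at $z$ of the current matrix without its $j$-th term, and drop the index $j$. Adding $\tau\mathbf u\mathbf u^\top$ subtracts
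$$\mathsf d(\mathbf u)=\frac{\tau\,\mathbf u^\top G^2\mathbf u}{1+\tau\,\mathbf u^\top G\mathbf u}$$
from the trace of the resolvent, and $|\mathsf d(\mathbf u)|\le1/\eta$. If $G_+$ is the new resolvent, then $(1+\tau\mathbf u^\top G\mathbf u)^{-1}=1-\tau\mathbf u^\top G_+\mathbf u$. It follows that
$$|\mathsf d(\mathbf u)-\mathsf d(\mathbf u')|\le|\tau|\Big(1+\frac{|\tau|}\eta\Big)\Big(|\mathbf u^\top G^2\mathbf u-\mathbf u'^\top G^2\mathbf u'|+\frac1\eta|\mathbf u^\top G\mathbf u-\mathbf u'^\top G\mathbf u'|\Big).$$

The matrix $G$ is independent of $(\tau,\mathbf u,\mathbf u')$, and the laws of $\tau$ are tight. By Lemma 3.4 and the usual variance bound on the sphere, the right side tends to zero in probability, uniformly in $j$. The left side is at most $2/\eta$, so its expectation also tends to zero uniformly. The $O(n)$ replacements therefore change the Stieltjes transform of the ESD by $o(1)$ in $L^1$.

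**Step 4: the limit.** By the Marchenko–Pastur theorem, the limit at fixed $\varepsilon$ is the free convolution of $\mu$ with a free compound Poisson law. The classical counterpart of that law has characteristic function
$$\exp\Big(-\int_\varepsilon^\infty\chi(\theta\vartheta x/\kappa)\,\Lambda(dx)\Big),$$
which tends to $e^{-|\vartheta\theta|^\alpha}$ as $\varepsilon\downarrow0$. The facts in Section 1.1, together with (3.9) and (1.1), complete the proof. ∎

### 3.4. The diagonal part

**Proposition 3.2.** *The ESD of $D/d_n$ converges in distribution to $\mathfrak m$. Moreover $\mathbb E\mathfrak m=\nu_\alpha^*$, and $\mathfrak m$ is not deterministic if $c>0$.*

*Proof.* Take $m=m_0$ and put $y_i=k_i/\ell$. Fix $s\ge1$ and $\theta\in\mathbb R^s$, and write $\langle\theta,y\rangle=\sum_{i\le s}\theta_iy_i$. Then
$$\mathbb E\exp\Big(\mathrm i\sum_{i\le s}\frac{\theta_iD_{ii}}{\ell\,t(m_0)}\Big)=\prod_k\big(1-p\,\chi(x_k\langle\theta,y\rangle)\big).$$
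Since $p\to0$, it suffices to find the limit of $\Xi_n:=p\sum_k\chi(x_k\langle\theta,y\rangle)$. We use the bound $0\le\chi(x)\le2\min\{1,x^2\}$.

**The case $c=0$.** Here $y=k$. With $T=k_1+\dots+k_s$, we have
$$\Big|\chi(x\langle\theta,k\rangle)-\sum_{i\le s}k_i\chi(x\theta_i)\Big|\le C\min\{1,x^2\}\,T(T-1),$$
because the left side vanishes when $T\le1$. By Lemmas 3.3(ii) and 3.2(i), this error contributes $O(m_0\lambda^2)=o(1)$ to $\Xi_n$. By symmetry, we may replace $k_i$ by $\lambda=1/m_0$ when summing the main term over $k$. Lemma 3.3(i) then gives $\Xi_n\to\kappa^\alpha\sum_i|\theta_i|^\alpha$. Thus $(D_{ii}/d_n)_{i\le s}$ converges to a vector of independent variables of law $\nu_\alpha^*$.

**The case $c>0$.** Apply Lemma 3.3(ii) and Chebyshev's inequality to each half of the coordinates. This shows that the empirical law of $y_1,\dots,y_n$ converges to the law of $Y$ in $\mathsf P_1$-measure. Given the orbit of $k$, the value $x_k$ is fixed and $(y_1,\dots,y_s)$ is a sample without replacement. Hence the image of $\mathsf P_1$ under $k\mapsto(x_k,y_1,\dots,y_s)$ converges weakly to
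$$\min\{1,x^2\}\Lambda(dx)\otimes\mathrm{Law}(Y)^{\otimes s}.$$

The function $\chi(x\langle\theta,y\rangle)/\min\{1,x^2\}$ is continuous and at most $C(1+\sum_{i\le s}y_i^2)$. The fourth moments of the $y_i$ are bounded, by Lemma 3.3(ii). Therefore $\Xi_n\to\kappa^\alpha\mathbb E|\sum_i\theta_iY_i|^\alpha$, and $(D_{ii}/d_n)_{i\le s}$ has limiting characteristic function
$$\exp\Big(-\mathbb E\Big|\sum_{i\le s}\theta_iY_i\Big|^\alpha\Big/\,\mathbb EY^\alpha\Big).$$
The points $\Gamma_j^{-1/\alpha}$ form a Poisson process of intensity $\Lambda$. So this is the characteristic function of $s$ copies of (2.3) that share $(\Gamma_j,\xi_j)$, that is, of $s$ conditionally independent samples from $\mathfrak m$.

Taking $s=1$ gives $\mathbb E\mathfrak m=\nu_\alpha^*$. Taking $\theta=(1,-1)$ shows that two samples are dependent, because $\mathbb E|Y_1-Y_2|^\alpha<2\mathbb EY^\alpha$. Hence $\mathfrak m$ is not deterministic.

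In both cases the $D_{ii}$ are exchangeable. Convergence of all their finite-dimensional marginals is then equivalent to convergence in distribution of their empirical law to the directing measure $\mathfrak m$ [1, Proposition 7.20]. ∎

### 3.5. Proofs of Theorems 2.2 and 2.3

We first decouple $F$ and $D$. Let $m_1=\sqrt{m_0n}$ and $\mathcal K'=\{k:a_k>t(m_1)\}$. Write $F=F'+F''$ and $D=D'+D''$, where $F'$ and $D'$ collect the terms with $k\in\mathcal K'$. By Lemma 3.3(i),
$$\mathbb E\operatorname{rank}F'\le p|\mathcal K'|\sim m_1=o(n).$$

Next take $m=m_0$. By Lemma 3.3(iv), $\varepsilon_n:=t(m_1)/t(m_0)\to0$. We have $n^{-1}\|k\|^2=\lambda^2+\sigma_1^2\lambda R_k$ and $m_0(\lambda^2+\lambda)/\ell^2=O(1)$. Lemma 3.3(i) and (iii) therefore give
$$\frac1n\mathbb E\|D''/d_n\|_{\mathrm F}^2\le C\sum_{x_k\le\varepsilon_n}\mathsf P_{m_0}(k)(1+R_k)\to0.$$

By (1.1), Propositions 3.1 and 3.2 remain true for $F''$ and $D'$. By (3.3), we may also replace $\overline M_n/b_n$ by
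$$\vartheta_n\frac{F''}{f_n}-(1-\vartheta_n)\frac{D'}{d_n},\qquad\vartheta_n:=\frac{f_n}{f_n+d_n}.$$
The matrices $F''$ and $D'$ are independent, and $-D'\overset d=D'$. Condition on $D'$ and apply the two propositions. Along any subsequence on which $\vartheta_n\to\vartheta$, we obtain
$$\mu_{\overline M_n/b_n}\longrightarrow(\nu_\alpha^\boxplus)^{(\vartheta)}\boxplus\mathfrak m^{(1-\vartheta)}\quad\text{in distribution}.$$

If $\alpha>1$, then (3.8) forces $\vartheta=1$, and the limit is $\nu_\alpha^\boxplus$. If $\alpha<1$, it forces $\vartheta=0$, and the limit is $\mathfrak m$, whose mean is $\nu_\alpha^*$.

If $\alpha=1$, the free convolution is a classical one. Its mean is $(\nu_1^*)^{(\vartheta)}*(\nu_1^*)^{(1-\vartheta)}=\nu_1^*$, whatever the value of $\vartheta$.

Finally, the limit is deterministic when $\alpha>1$ or $c=0$, so the convergence then holds in probability. ∎

## Appendix A. Proofs of supporting lemmas

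*Proof of Lemma 3.1.* We begin with estimates for a single Poisson law, of arbitrary mean $\lambda>0$. Let
$$g_0(j)=1,\qquad g_1(j)=\frac{j-\lambda}{\sqrt\lambda},\qquad g_2(j)=\frac{(j-\lambda)^2-j}\lambda,\qquad P_\lambda^{[e]}:=g_e^2P_\lambda.$$
We claim that, for $e=0,1,2$,
$$P_\lambda^{[e]}(j)\le\frac C{\sqrt{1+\lambda}}\exp\Big(-\frac{|j-\lambda|}{\sqrt{1+\lambda}}\Big).\tag{A.1}$$
For $\lambda\le1$, direct inspection gives $P_\lambda^{[e]}(j)\le C(j+1)^4/j!$, which suffices. For $\lambda\ge1$, use the identity $P_\lambda(j)=P_{\lambda\exp(u)}(j)\exp(\lambda(\exp(u)-1)-uj)$ with $u=\pm2/\sqrt\lambda$. It gives $P_\lambda\le C\lambda^{-1/2}\exp(-2|g_1|)$. Since $g_2=g_1^2-1-g_1/\sqrt\lambda$, (A.1) follows.

Put $\mathcal I(j)=-\log(\sqrt{1+\lambda}\,P_\lambda(j))$, and take expectations under $P_\lambda$. By (A.1),
$$\mathbb E\big[\mathcal I^2\exp(|\mathcal I|/4)\big]\le C(1+\lambda)^{-1/2}\sum_j\exp(-\mathcal I(j)/2)\le C.$$
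In particular, $\mathsf h(\lambda)=\frac12\log(1+\lambda)+O(1)$. Summing the $(1-\varepsilon)$-th power of (A.1) now yields
$$\log\sum_jP_\lambda^{[e]}(j)^{1-\varepsilon}\le\varepsilon\mathsf h(\lambda)+C.\tag{A.2}$$

For $e=0$ we need a finer bound:
$$\log\sum_jP_\lambda(j)^{1-\varepsilon}\le\varepsilon\mathsf h(\lambda)+\varepsilon^2\,\mathbb E\big[\mathcal I^2\exp|\varepsilon\mathcal I|\big]\le\varepsilon\mathsf h(\lambda)+C\varepsilon^2\big(\mathsf h(\lambda)\log n+n^{-1}\big).\tag{A.3}$$
The first step uses $\exp(x)\le1+x+x^2\exp|x|$. For $\lambda\ge1/2$, the second step holds because $\mathsf h(\lambda)\ge c_0$.

For $\lambda<1/2$, we have $|\mathcal I(0)|\le\lambda$ and $|\mathcal I(j)|\le j\log(1/\lambda)+\log j!+1$. The expectation is then at most $C\lambda^{1-|\varepsilon|}\log^2(1/\lambda)$. If $\lambda<n^{-2}$, this is at most $C/n$. Otherwise it is at most $C\mathsf h(\lambda)\log n$, since $\lambda^{-|\varepsilon|}\le C$ and $\mathsf h(\lambda)\ge c_0\lambda\log(1/\lambda)$. This proves (A.3).

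We return to $\omega$. Changing the signs of the $w_i$ does not affect $\omega$, so by continuity we may assume that all $w_i>0$. Let $\lambda_i=rw_i^2$ and $\mathbf g=((k_i-\lambda_i)/\sqrt{\lambda_i})_i$. Then $\mathbf g\perp\mathbf w$ and $(k_i/w_i)_i=r\mathbf w+\sqrt r\,\mathbf g$. From (3.1),
$$J(Q_k)=a_k\Big(1,\ \ \mathbf g,\ \ \sqrt{\tfrac r{2(r-1)}}\;\Pi\big(\mathbf g\mathbf g^\top-\operatorname{diag}(k_i/\lambda_i)\big)\Pi\Big).$$
Also $a_k^2=\prod_iP_{\lambda_i}(k_i)/P_r(r)$ and $P_r(r)\ge c_0r^{-1/2}$. Dropping the projections $\Pi$, we obtain
$$\omega(k)\le C\sqrt r\,\max_{\mathbf e}\prod_{i=1}^nP_{\lambda_i}^{[e_i]}(k_i)\le C\sqrt n\,\max_{\mathbf e}\prod_{i=2}^nP_{\lambda_i}^{[e_i]}(k_i).$$
Here $\mathbf e$ ranges over the $O(n^2)$ vectors in $\mathbb Z_{\ge0}^n$ with sum at most two. The last step uses (A.1) and $\lambda_1\ge r/n$.

Raise this bound to the power $1-\varepsilon$, replace the maximum by a sum, and sum over $(k_2,\dots,k_n)$, which determines $k$. Apply (A.2) to the at most two factors with $e_i\ne0$, and (A.3) to the rest. This gives the lemma. ∎

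*Proof of Lemma 3.2.* In each regime below we choose a function $\psi(j)$ that differs from $\log j!$ by an affine function. Put
$$W=\psi(K)-\mathbb E\psi(K),\qquad\phi(u,t)=\mathbb Ee^{\mathrm iu(K-\lambda)+\mathrm itW}.$$
Along with (i), we verify two statements.

(a) The covariance matrix of $((K-\lambda)/\sqrt\lambda,\,W/\sqrt v)$ has a nonsingular limit $\Sigma$, and $\mathbb EW^4=O(v)$.

(b) For every $T>0$,
$$\lim_{R\to\infty}\limsup_{n\to\infty}\ n\sqrt{\lambda v}\int_{-\pi}^\pi\int_{-T}^T|\phi(u,t)|^{n/3}\,\mathbb 1\{n\lambda u^2+nvt^2>R\}\,dt\,du=0.\tag{A.4}$$

We first show that these imply (ii) and (iii). On the event $T_l=j$, the sums $S_l$ and $\sum_{i\le l}W_i$ differ by a constant, which is zero when $l=n$ and $j=r$. Also $\det\Sigma=\sigma_1^2\sigma_2^2$. The fourth moment bounds and $nv\to\infty$ give Lyapunov's condition, so
$$\phi\big(x/\sqrt{n\lambda},\,y/\sqrt{nv}\big)^n\to\exp\big(-\tfrac12(x,y)\Sigma(x,y)^\top\big).$$
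Let $f$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion and (A.4) give
$$\rho_n^{-1}\mathbb E[f(S_n);T_n=r]\to\int f,\qquad\sup_{n/3\le l\le n}\ \sup_{j,y}\big|\mathbb E[f(S_l-y);T_l=j]\big|\le C_f\,\rho_n.$$
The indicator of a bounded interval has majorants and minorants of this kind with arbitrarily small $L^1$ error. This proves (ii) and (iii), as in the classical local limit theorem [11, Chapter 10].

**The case $c<\infty$.** If $c>0$, then $K$ converges with all moments to $\mathsf{CMP}(c,\beta)$. Take $\psi(j)=\log j!$. As this function is not affine, (i) and (a) follow.

If $c=0$, take the same $\psi$. Here $z\sim\lambda$ and $\mathbb P(K=j)\le z^j$. Therefore
$$\operatorname{Var}K\sim\lambda,\qquad\operatorname{Var}W\sim2^{-\beta}(\log2)^2\lambda^2,\qquad\operatorname{Cov}(K,W)=O(\lambda^2),$$
and the remaining bounds in (i) and (a) follow in the same way.

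In both cases $\lambda$ is bounded, $v\asymp\lambda^2$, and $\mathbb P(K=j)\asymp\lambda^j$ for $j\le3$. Write $[x]$ for the distance from $x$ to $2\pi\mathbb Z$. Expand $1-|\phi|^2$ as a sum over pairs of values of $K$, and keep only the pairs $(0,j)$ with $j\le3$. For $|u|\le\pi$, this gives
$$1-|\phi|^2\ge c_0\sum_{j=1}^3\lambda^j[ju+t\log j!]^2\ge c_0\big(\lambda u^2+\lambda^2[t\log2]^2+\lambda^3[t\log6]^2\big).$$
For $|t|\le1$, we get $|\phi|^{n/3}\le e^{-c_0n(\lambda u^2+vt^2)}$, which suffices.

For $1\le|t|\le T$, the sum $[t\log2]^2+[t\log6]^2$ is bounded below, because $\log6/\log2$ is irrational. Hence, with constants depending on $T$,
$$|\phi|^{n/3}\le\exp\big(-c_0n(\lambda u^2+\lambda^2[t\log2]^2+\lambda^3)\big).$$
This range contributes $O(e^{-c_0n\lambda^3})$ to (A.4). The contribution vanishes because $n\lambda^3=r^3/n^2\to\infty$.

**The case $c=\infty$.** Here $v=1$ and $\theta:=z^{1/\beta_n}\to\infty$. Take $\psi(j)=-\log(\sqrt{2\pi\theta}\,P_\theta(j))$, so that $\mathbb P(K=j)\propto e^{-\beta_n\psi(j)}$. Put $x=(j-\theta)/\sqrt\theta$. Stirling's formula gives $\psi(j)-x^2/2\to0$ locally uniformly in $x$, and (A.1) gives $\psi(j)\ge|x|/2-C$.

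By dominated convergence of Riemann sums, $\sum_je^{-\beta_n\psi(j)}\sim\sqrt{2\pi\theta/\beta}$, and
$$\Big(\frac{K-\theta}{\sqrt\theta},\ \psi(K)\Big)\longrightarrow\Big(\frac\zeta{\sqrt\beta},\ \frac{\zeta^2}{2\beta}\Big),\qquad\zeta\sim\mathcal N(0,1),$$
in law and with all moments. Thus $\lambda=\theta+o(\sqrt\theta)$ and
$$h_\lambda(\beta_n)=\tfrac12\log(2\pi e\lambda/\beta)+o(1).\tag{A.5}$$
Statements (i) and (a) follow.

The limiting pair has a characteristic function of modulus less than one away from the origin. Together with a Taylor expansion at the origin, this gives $|\phi(u,t)|\le e^{-c_0(\lambda u^2+t^2)}$ for large $n$, whenever $(\sqrt\lambda\,u,t)$ lies in a fixed compact set.

Since $\psi$ is convex and bounded below, the sequence $j\mapsto e^{-(\beta_n-\mathrm it)\psi(j)}$ has uniformly bounded total variation for $|t|\le T$. Summation by parts gives $|\phi(u,t)|\le C_T/(\sqrt\lambda\,|u|)$ for $|u|\le\pi$. The region $\sqrt\lambda\,|u|>2C_T$ therefore contributes $O(n2^{-n/3})$ to (A.4). This proves (b). ∎

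*Proof of Lemma 3.4.* We may assume that $X$ is real and $\|X\|_{\mathrm{op}}\le1$. Compressing $X$ to $\mathbf 1^\perp$ leaves $\mathbf u^\top X\mathbf u$ unchanged and moves the trace by at most one. So we may also assume that $X\mathbf 1=0$.

Put $\delta=\|\mathbf x\|_4^4\ge1/n$, and write $(n)_j$ for the falling factorial. The moment $\mathbb Eu_{i_1}u_{i_2}u_{i_3}u_{i_4}$ depends only on the pattern of equal indices. Its values are
$$m_4=\frac\delta n,\quad m_{31}=\frac{-\delta}{(n)_2},\quad m_{22}=\frac{1-\delta}{(n)_2},\quad m_{211}=\frac{2\delta-1}{(n)_3},\quad m_{1111}=\frac{3-6\delta}{(n)_4}.$$
By Möbius inversion over the partitions $\sigma$ of $\{1,2,3,4\}$, this moment equals
$$\sum_\sigma c_\sigma\,\mathbb 1\{\text{the indices are constant on each block of }\sigma\}.$$
For a pairing, $c_\sigma=m_{22}-2m_{211}+m_{1111}=n^{-2}(1+O(\delta))$. For the one-block partition, $c_\sigma=O(\delta/n)$. Partitions with a singleton contribute nothing to $\mathbb E(\mathbf u^\top X\mathbf u)^2$, because $X\mathbf 1=0$. Hence
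$$\mathbb E(\mathbf u^\top X\mathbf u)^2=\frac{1+O(\delta)}{n^2}\big((\operatorname{Tr}X)^2+2\operatorname{Tr}X^2\big)+O\Big(\frac\delta n\Big)\sum_iX_{ii}^2=\Big(\frac{\operatorname{Tr}X}n\Big)^2+O(\delta).$$
Since $\mathbb E\,\mathbf u^\top X\mathbf u=\operatorname{Tr}X/(n-1)$, the lemma follows. ∎
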